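# Untrained Measurements Nearly Attain Every Quantum Learning Curve on a Known Input Ensemble

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum reservoir computing measures every input with one fixed apparatus and trains only a classical readout. We ask how much training data is lost by leaving the quantum part untrained, and show that the loss is an arbitrarily small fraction when the ensemble of unlabeled input states is known. For labels with $q$ values, one measurement on $\mathrm{poly}(\ln q,1/\epsilon)$ copies of each input has the following property. For every loss in $[0,1]$ and every quantum learner with $N$ single-copy examples, some classical training rule on $(1+\epsilon)N$ measured examples has a generalization error at most $\epsilon$ larger, on every target. This includes learners that keep their examples in quantum memory until test time. The number of copies is independent of $N$, the number of qubits and the learner, and the extra fraction of examples cannot be removed. For the squared loss, $\mathrm{poly}(q,1/\epsilon)$ identical single-copy shots and a linear readout of the low-noise eigentasks suffice. For an unknown ensemble, a joint measurement of the training and test states, made without the labels, attains the usual agnostic rate of any finite model class up to $\epsilon$, with $O(\epsilon^{-2}\ln q)$ copies per input. All results concern examples and copies, and we make no claim of computational efficiency.

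## I. Introduction

A quantum machine learning (QML) model encodes an input in a quantum state, processes the state, and turns measurement outcomes into a prediction. In a parametric quantum circuit (PQC), the training labels decide which measurement is made [1]. Finding that measurement can be hard [2]. Quantum reservoir computing (QRC) and quantum extreme learning machines avoid the search by fixing the measurement beforehand and training only classical output weights [3].

The accuracy of a reservoir is limited by the number $N$ of training examples and by the number $S$ of shots per input. Eigentask Analysis [4] describes the second limitation by ordering the functions that a reservoir can express according to their sampling noise. Hu and Gao [5] treated both limitations together. They used the replica method to calculate the generalization error and the best number of eigentasks to retain. Finite-shot training was analyzed further in Ref. [6]. These works take the measurement as given. They leave open how much better a learner could generalize if the labels were allowed to shape the measurement.

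Earlier evidence points in both directions. Gyurik, Molteni and Dunjko [7] exhibited a sampling task on which trained measurements exponentially outperform "measure-first" protocols, and such separations have since been studied for noisy devices [8]. On the other hand, the pretty good measurement of a known ensemble comes within a factor of two of the best error on any single known task [9–11]. Jeronimo, Huang and Liu [12] used sequential and rotated versions of this measurement for dimension-free shadow tomography.

These positive results concern one state at a time. If they are used to simulate a learner example by example, the errors add up, and the number of copies must grow with $N$. Uniform convergence over a model class avoids this growth, but gives a sample bound for the class instead of the learning curve of the given learner. It also does not cover learners that keep their training states in quantum memory.

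In this article we prove that, on a known ensemble, one label-independent measurement nearly attains the learning curve of every quantum learner. It needs a constant factor more copies and an arbitrarily small fraction more examples, and it incurs an arbitrarily small additive error. For the squared loss, the measurement can be an ordinary reservoir, read out linearly through its low-noise eigentasks. For an unknown ensemble we prove a weaker comparison, against the best member of a finite model class.

The proof first constructs a classical record after which a further copy of the state reveals almost nothing about any label. It then bounds the total information that a quantum learner could add over the whole training set. We use the recovery measurement and the posterior updating of Ref. [12], the relation between learning curves and cumulative information [13], and a chain-rule argument of the kind used for pinning and for de Finetti theorems [14, 15].

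Section II defines the two kinds of learner. Section III states the main theorem and shows that its extra examples are necessary. Section IV treats Eigentask Learning, and Sec. V treats unknown ensembles. The proofs are in the appendices.

## II. Reservoirs and General Quantum Learners

An *ensemble* consists of a finite input set $\mathcal U$, a distribution $p(u)>0$, and states $\rho(u)$ on a finite-dimensional Hilbert space. None of our bounds depends on $|\mathcal U|$ or on the dimension. Any classical information about $u$ that the learners may see is included in $\rho(u)$.

Labels take $q\ge2$ values. A *target* $f$ is an arbitrary conditional distribution $f(y|u)$, so both deterministic and noisy labels are allowed. Training and test examples are drawn independently, with $u\sim p$ and $Y\sim f(\cdot|u)$. Given a loss $\ell$, the *generalization error* of a prediction $\hat Y$ of the test label $Y$ is

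$$E_g(f)=\mathbb E\,\ell(\hat Y,Y).$$

The average runs over the training set, the test example and all measurement outcomes. Except in Sec. IV, predictions lie in a finite set and $0\le\ell\le1$.

A *quantum learner with $N$ examples* receives one copy of each training state, the $N$ training labels, and one copy of the test state. It predicts by applying to these $N+1$ systems any positive operator-valued measure (POVM), which may depend on the labels and on the ensemble. We denote its error by $E_g^{\rm Q}(f)$.

This definition covers PQC training, coherent kernel methods and learners with quantum memory. A learner that consumes $S_0$ copies of each input in total is included by replacing $\rho(u)$ with $\rho(u)^{\otimes S_0}$. A "copy" below then means a block of $S_0$ systems.

A *reservoir on $S$ copies* is a fixed POVM on $\rho(u)^{\otimes S}$ with finitely many outcomes. It is applied separately to every training or test input and produces a classical *record* $V$. A *training rule* is a classical, possibly randomized, map from the training records, their labels and the test record to a prediction. We denote its error by $E_g^{\rm res}(f)$. Entropies are in nats.

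## III. Generalization Error without Trained Measurements

**Theorem 1.** *Let $0<\epsilon,\eta\le1$ and $\delta=\eta\epsilon^2$. Every ensemble has a reservoir on*

$$S=O\!\left(\delta^{-3}\ln^4(q/\delta)\right)$$

*copies, depending only on the ensemble, $q$ and $\delta$, with the following property. For every loss in $[0,1]$, every $N\geq1$ and every quantum learner with $N$ examples, there is a training rule on $\lfloor(1+\eta)N\rfloor$ examples such that*

$$E_g^{\rm res}(f)\le E_g^{\rm Q}(f)+\epsilon\qquad\text{for every target }f. \tag{1}$$

*The constant in the bound on $S$ is absolute.*

The reservoir comes from the following statement, in which $Q$ is a further, unmeasured copy of $\rho(u)$.

**Proposition 1.** *Let $0<\delta\le1$. Every ensemble has a reservoir on $O(\delta^{-3}\ln^4(q/\delta))$ copies whose record satisfies*

$$I(Y;Q\,|\,V)\le\delta \tag{2}$$

*simultaneously for all targets with $q$ label values.*

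Proposition 1 is proved in Appendix B and Theorem 1 in Appendix C. We make three comments on the scope of the theorem.

First, Eq. (1) holds target by target. It therefore applies to the worst case over any class of targets and to the average over any prior. If a quantum learner has a sharp learning transition at some $N$, the reservoir reaches the same error, up to $\epsilon$, by $(1+\eta)N$.

Second, the reservoir does not reproduce the quantum training set. By Eq. (2) it may lose $\delta$ nats per example, and $N\delta$ can be arbitrarily large. The theorem says that the extra $\eta N$ examples make up for this loss.

Third, there is no conflict with Ref. [7]. That work judges an output by its relation to the hidden input, which is not a loss computed from the prediction and one test label. It also requires efficient protocols. Theorem 1 shows that, on a known ensemble and with losses of our form, an exponential separation in examples and copies at fixed accuracy is impossible, even for labels of polynomially many bits.

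The extra examples cannot be avoided with any number of copies that is independent of $N$ and of the ensemble.

**Theorem 2.** *For every $S$ there is an $\eta>0$ such that the following holds for all large $N$. There are an ensemble and a family of binary targets on which a quantum learner with $N$ examples has misclassification probability at most $0.26$ for every target. Every reservoir on $S$ copies, with any training rule on $\lfloor(1+\eta)N\rfloor$ examples, has misclassification probability at least $0.45$ for some target in the family.*

In the construction of Appendix D, the quantum learner gains slightly more information per example. Its learning transition therefore occurs slightly earlier, and just after that transition its advantage is large.

## IV. Eigentask Learning

The reservoir of Theorem 1 uses joint measurements and feedback. In the standard QRC model [4, 5], one single-copy POVM $\{M_k\}$ is repeated $S$ times. The prediction is $w\cdot X$, where $X_k$ is the observed frequency of outcome $k$ and has mean $x_k(u)=\mathrm{Tr}[M_k\rho(u)]$. This model already suffices for the squared loss.

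We use the pretty good measurement, on the support of $\bar\rho=\mathbb E_u\rho(u)$:

$$M_k=p(k)\,\bar\rho^{-1/2}\rho(k)\,\bar\rho^{-1/2},\qquad k\in\mathcal U. \tag{3}$$

Output weights are then functions on $\mathcal U$. The operator

$$(Aw)(u)=\sum_k x_k(u)\,w(k)$$

on real $L^2(p)$ is self-adjoint with spectrum in $[0,1]$ (Appendix E). Since $\mathbb E_ux_k(u)=p(k)$, a readout $w$ has signal power $\|Aw\|^2$ and single-shot noise power $\|w\|^2-\|Aw\|^2$. The eigentasks are the functions that diagonalize both quantities. Here they are the eigenfunctions of $A$ with eigenvalues $a_j>0$, and their noise-to-signal ratios are

$$\beta_j^2=a_j^{-2}-1.$$

For $0\le\tau\le1$, define the increasing concave function

$$\Delta(\tau)=\tau\ln(2eq^2/\tau),\qquad \Delta(0)=0. \tag{4}$$

**Theorem 3.** *Let the $q$ label values lie in $[-1,1]$, and let $\ell(\hat y,y)=(\hat y-y)^2$. Fix an ensemble, $S\ge q^2$ and $0<\eta\le1$, and put $\tau=\frac12\sqrt q\,S^{-1/4}$. Consider any quantum learner with $N\geq 1$ examples and finitely many possible predictions, all in $[-1,1]$.*

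*There is a rule that computes weights $w$ from $\lfloor(1+\eta)N\rfloor$ labeled $S$-shot histograms of the measurement (3), such that the prediction $w\cdot X$ satisfies*

$$E_g^{\rm res}(f)\le E_g^{\rm Q}(f)+2S^{-1/4}+4\sqrt{\Delta(\tau)/\eta}\qquad\text{for every target }f. \tag{5}$$

*The readout uses only eigentasks with $\beta_j^2\le S$.*

In particular, the excess error is at most $\epsilon$ for some $S=O(q^2\delta^{-4}\ln^4(q/\delta))$, where $\delta=\eta\epsilon^2$.

Ref. [5] compares different truncations of one reservoir. Theorem 3 compares a truncated reservoir with every quantum learning algorithm for the same ensemble, and its truncation depends on neither the target nor $N$. The weights come from the Bayes and minimax construction in Appendix E. We do not claim that least squares attains Eq. (5).

## V. Learning with an Unknown Ensemble

The reservoirs above are designed from the unlabeled ensemble. When the ensemble is unknown, the states in the dataset can supply this information, provided that they are measured together. The labels are still not needed until every quantum system has been discarded.

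Let $\mathcal H$ be a finite set of *models* on a fixed Hilbert space. Each model $h$ is a single-copy POVM $\{h_{\hat y}\}$ whose outcomes are predictions, and $E_g^h(f)$ denotes its error.

**Theorem 4.** *Fix $\mathcal H$ and a loss in $[0,1]$. For all $N,S\geq1$ there is one joint measurement on $S$ copies of each of the $N$ training states and of the test state, which depends on neither the labels nor the ensemble. A classical rule, given its outcome and the training labels, achieves*

$$E_g(f)\le\min_{h\in\mathcal H}E_g^h(f)+2\sqrt{\frac{\ln|\mathcal H|}{N+1}}+\sqrt{\frac{\ln q}{S}}+\frac2S \tag{6}$$

*for every ensemble on that Hilbert space and every target.*

The second term is the usual agnostic rate for a finite class. A PQC with $T$ trainable two-qubit gates has an $\epsilon$-net with $\ln|\mathcal H|=O(T\ln(T/\epsilon))$, so Eq. (6) recovers the sample complexity of Ref. [1], up to logarithms, without training a circuit. The bounds of Ref. [12], applied to each example separately, would require $S$ to grow with $\ln|\mathcal H|$. Here $S=O(\epsilon^{-2}\ln q)$ suffices for every class. The proof is in Appendix F.

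## VI. Discussion

On a known input ensemble, and at fixed additive accuracy, training the quantum part of a model saves at most a constant factor in copies and an arbitrarily small fraction of the examples. For the squared loss, this holds for a standard reservoir with eigentask truncation.

Several questions remain. First, our reservoirs are designed from the ensemble, and the theorems say nothing about a random reservoir. Neither the measurements nor the training rules need be efficient, so computational advantages of trained circuits are not excluded. Second, the exponents of $\epsilon$ and $\eta$ are unlikely to be optimal.

Third, we do not know whether Theorems 1 and 4 can be combined, so that a measurement made without labels follows every quantum learner on an unknown ensemble with constantly many copies. By the argument of Appendix C, it would suffice to prove $I(Y;Q|V)\le\delta\ln q$ with a number of copies depending only on $\delta$. We have not been able to prove this.

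## References

[1] M. C. Caro et al., *Generalization in quantum machine learning from few training data*, Nat. Commun. **13**, 4919 (2022).

[2] J. R. McClean et al., *Barren plateaus in quantum neural network training landscapes*, Nat. Commun. **9**, 4812 (2018).

[3] L. Innocenti et al., *Potential and limitations of quantum extreme learning machines*, Commun. Phys. **6**, 118 (2023).

[4] F. Hu et al., *Tackling sampling noise in physical systems for machine learning applications: Fundamental limits and eigentasks*, Phys. Rev. X **13**, 041020 (2023).

[5] F. Hu and X. Gao, *Generalization error in quantum machine learning in the presence of sampling noise*, arXiv preprint (October 2024).

[6] G. Lo Monaco et al., *Who can sample forever? Shot noise effects in quantum linear regression*, arXiv:2610.12015.

[7] C. Gyurik, R. Molteni and V. Dunjko, *Limitations of measure-first protocols in quantum machine learning*, arXiv:2311.12618.

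[8] O. Danaci et al., *Evidence of quantum machine learning advantage with tens of noisy qubits*, arXiv:2605.21346.

[9] H. Barnum and E. Knill, *Reversing quantum dynamics with near-optimal quantum and classical fidelity*, J. Math. Phys. **43**, 2097 (2002).

[10] N. G. Boddu, R. Jain and H.-H. Lin, *On relating one-way classical and quantum communication complexities*, arXiv:2107.11623.

[11] H. K. Mishra, L. Lami and M. M. Wilde, *Near-optimal performance of square-root measurement for general score functions and quantum ensembles*, arXiv:2505.20447.

[12] F. G. Jeronimo, Q. Huang and L. Liu, *Dimension-free polylogarithmic quantum shadow tomography*, arXiv:2608.06345.

[13] D. Haussler, M. Kearns and R. E. Schapire, *Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension*, Mach. Learn. **14**, 83 (1994).

[14] A. Montanari, *Estimating random variables from random sparse observations*, Eur. Trans. Telecommun. **19**, 385 (2008).

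[15] F. G. S. L. Brandão and A. W. Harrow, *Quantum de Finetti theorems under local measurements with applications*, Commun. Math. Phys. **353**, 469 (2017).

[16] D. Sutter, M. Berta and M. Tomamichel, *Multivariate trace inequalities*, Commun. Math. Phys. **352**, 37 (2017).

[17] A. Winter, *Tight uniform continuity bounds for quantum entropies*, Commun. Math. Phys. **347**, 291 (2016).

[18] M. Sion, *On general minimax theorems*, Pacific J. Math. **8**, 171 (1958).

[19] D. Guo, S. Shamai and S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inf. Theory **51**, 1261 (2005).

[20] D. Gavinsky et al., *Exponential separation for one-way quantum communication complexity, with applications to cryptography*, SIAM J. Comput. **38**, 1695 (2008).

[21] M. Hayashi and H. Nagaoka, *General formulas for capacity of classical-quantum channels*, IEEE Trans. Inf. Theory **49**, 1753 (2003).

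[22] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).

[23] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games* (Cambridge University Press, 2006).

## Appendix A: Information-Theoretic Tools

Write $\mathsf T(\omega,\omega')=\frac12\|\omega-\omega'\|_1$. Besides the chain rule, data processing and Pinsker's inequality, we use four known facts.

**Recovery.** For every state $\omega_{WZQ}$,

$$\mathsf T\big(\omega_{WZQ},\,\mathcal R(\omega_{ZQ})\big)\le\sqrt{I(W;Q|Z)/2}. \tag{A1}$$

Here $\mathcal R$ maps $Z$ to $WZ$ by

$$\mathcal R(\sigma)=\int_{\mathbb R} ds\,\kappa(s)\;\omega_{WZ}^{\frac{1+is}2}\,\omega_Z^{-\frac{1+is}2}\,\sigma\,\omega_Z^{-\frac{1-is}2}\,\omega_{WZ}^{\frac{1-is}2},$$

where $\kappa(s)=\frac\pi2(1+\cosh\pi s)^{-1}$ is an even probability density and powers are taken on supports. This is the measured relative entropy bound of Ref. [16, Theorem 4.1], followed by Pinsker's inequality.

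**Continuity** [17, Lemma 2]. If $Y$ has dimension $q$ and two states of $YZ$ have trace distance at most $\tau\le1$, then their conditional entropies $H(Y|Z)$ differ by at most

$$2\tau\ln q+\ln(1+\tau)+\tau\ln(1+1/\tau)\le\Delta(\tau). \tag{A2}$$

**Minimax.** Let $\{\Phi_f\}$ be continuous convex functions on a compact convex subset of a Euclidean space. Suppose that every finite convex combination of them is at most $\epsilon$ at some point. Then there is one point at which all of them are at most $\epsilon$. For finite families this is the minimax theorem [18], and the general case follows by compactness.

**Gaussian channels** [19]. Let $W=\sqrt t\,\phi+\xi$, where $\phi$ is a bounded random vector and $\xi$ is an independent standard Gaussian vector. Then $I(\phi;W)$ equals half the integral over $[0,t]$ of the minimum mean-square error, which is nonincreasing in the signal strength. Hence

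$$\frac t2\,\mathbb E\big\|\phi-\mathbb E[\phi|W]\big\|^2\le I(\phi;W)\le\frac t2\,\mathbb E\|\phi-c\|^2 \tag{A3}$$

for every constant vector $c$.

## Appendix B: An Almost Sufficient Reservoir

### 1. One recovery measurement

The measurement in the next lemma, and the use of its symmetry, are due to Ref. [12]. We prove the form that we need.

**Lemma 1.** *Let $u\sim p$. Given $u$, let a finite classical variable $W$ have law $f(w|u)$, and let $ZQ$ independently be in the state $\zeta(u)\otimes\rho(u)$. With $\bar\zeta=\mathbb E_u\zeta(u)$, measure $Z$ with*

$$R_v=p(v)\int ds\,\kappa(s)\,\bar\zeta^{-\frac{1-is}2}\zeta(v)\,\bar\zeta^{-\frac{1+is}2},\qquad v\in\mathcal U,$$

*completed arbitrarily outside the support of $\bar\zeta$. On outcome $v$, prepare a system $Q'$ in the state $\rho(v)$. Then*

$$\mathsf T(\omega_{WQ},\omega_{WQ'})\le\sqrt{I(W;Q|Z)/2}.$$

*Proof.* The joint law of input and outcome is $J(u,v)=p(u)\mathrm{Tr}[R_v\zeta(u)]$. It is symmetric, because the trace is cyclic and $\kappa$ is even.

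The state $\omega_{WZ}$ is block diagonal, with blocks $\sum_vp(v)f(w|v)\zeta(v)$. Applying $\mathcal R$ and then discarding $Z$ therefore amounts to measuring $\{R_v\}$ and drawing $w$ from $f(\cdot|v)$. Thus

$$\mathrm{Tr}_Z\,\mathcal R(\omega_{ZQ})=\sum_{u,v,w}J(u,v)\,f(w|v)\,|w\rangle\langle w|\otimes\rho(u).$$

Exchanging $u$ and $v$ shows that this state is $\omega_{WQ'}$. The claim follows from Eq. (A1). ∎

The measurement depends only on $p$ and $\zeta$. In particular, it does not depend on $f$.

### 2. Proof of Proposition 1

Put $\Lambda=\ln(q/\delta)\ge\ln2$, and choose

$$\tau=\frac{\delta}{20\Lambda},\qquad t=\left\lceil\frac{\ln q}{2\tau^2}\right\rceil,\qquad r=\left\lceil\frac{2\ln q}\delta\right\rceil.$$

Since $\ln(2eq^2/\tau)\le\ln(40e)+3\Lambda\le10\Lambda$, we have $\Delta(\tau)\le\delta/2$.

One *round* proceeds as follows. Choose $j$ uniformly from $\{0,\dots,t-1\}$, and let $Z_j$ consist of $j$ fresh copies. Apply the measurement of Lemma 1 to $Z_j$, with $p$ replaced by the posterior of $u$ given the earlier rounds. Record $j$ and the outcome. Let $G_i$ be the history of the first $i$ rounds.

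Fix a target and condition on a value of $G_i$. The label still has law $f(y|u)$ given $u$. Under this conditioning, the chain rule gives

$$\sum_{j=0}^{t-1}I(Y;Q|Z_j)=I(Y;Z_t)\le\ln q.$$

By Lemma 1 and concavity of the square root, the distance $\mathsf T(\omega_{YQ},\omega_{YQ'})$ in the next round is at most $\tau$ on average over $j$.

The system $Q'$ is prepared from that round's record. Data processing, Eq. (A2) and concavity of $\Delta$ therefore give

$$H(Y|G_{i+1})\le H(Y|Q,G_i)+\Delta(\tau).$$

Equivalently,

$$I(Y;Q|G_i)\le H(Y|G_i)-H(Y|G_{i+1})+\Delta(\tau).$$

The reservoir chooses $i$ uniformly from $\{0,\dots,r-1\}$, runs $i$ rounds, and outputs $V=(i,G_i)$. Averaging the last inequality over $i$ telescopes to

$$I(Y;Q|V)\le\frac{\ln q}r+\Delta(\tau)\le\delta.$$

The reservoir uses at most $rt=O(\Lambda^4/\delta^3)$ copies and does not depend on the target. ∎

## Appendix C: Comparison of Learning Curves

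We prove Theorem 1 for the reservoir of Proposition 1. Put $n=\lfloor\eta N\rfloor+1$ and $m=N+n$. Then $m-1=\lfloor(1+\eta)N\rfloor$ and $m/n\le2/\eta$.

Training rules are stochastic matrices between finite sets, and $E_g^{\rm res}(f)$ is affine in the rule. By the minimax fact, it suffices to prove Eq. (1) on average over a random target $F$ with an arbitrary finitely supported prior.

Consider $m$ examples, each carrying a label $Y_i$, a record $V_i$ and a further copy $Q_i$. Write $Y^i=(Y_1,\dots,Y_i)$, and similarly for $V$ and $Q$. The ensemble is fixed, so the unlabeled data $(V^m,Q^m)$ are independent of $F$. Given $F$, the examples are independent. Hence

$$I(Y^m;Q^m|V^m)\le I(F,Y^m;Q^m|V^m)=I(Y^m;Q^m|V^m,F)\le m\delta.$$

By the chain rule, the left side equals

$$\sum_{i=1}^mI(Y_i;Q^m|V^m,Y^{i-1})=\sum_{i=1}^mI(Y_i;Q^i|V^i,Y^{i-1}).$$

The equality holds because the pairs $(V_j,Q_j)$ with $j>i$ are independent of everything else in the $i$th term. All terms are nonnegative, so some $i\in\{N+1,\dots,m\}$ satisfies

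$$I(Y_i;Q^i|\Gamma)\le\frac{m\delta}n\le2\epsilon^2,\qquad\Gamma=(V^i,Y^{i-1}).$$

Run the quantum learner on examples $1,\dots,N$, with $Q_i$ as its test state, and call its prediction $\hat Y$. The labels that it uses are part of $\Gamma$. Data processing therefore gives $I(Y_i;\hat Y|\Gamma)\le2\epsilon^2$.

Our training rule forms $\Gamma$ from its first $i-1\le m-1$ examples and its test record. It then draws a prediction $\hat Y'$ from the conditional law of $\hat Y$ given $\Gamma$.

The relative entropy of the law of $(\Gamma,\hat Y,Y_i)$ with respect to that of $(\Gamma,\hat Y',Y_i)$ is exactly $I(Y_i;\hat Y|\Gamma)$. By Pinsker's inequality, these laws differ by at most $\epsilon$ in total variation. Since $0\le\ell\le1$, the two average errors differ by at most $\epsilon$. ∎

## Appendix D: Necessity of Additional Examples

We prove Theorem 2. The use of phase states together with hypercontractivity goes back to Ref. [20].

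### 1. Ensemble and targets

Put

$$d=12800\cdot9^S,\qquad\eta=\frac1{128d},\qquad k=\left\lfloor\frac{N(\frac12\ln2+2\eta)}{\ln2}\right\rfloor.$$

An input $u=(b,c,z)$ consists of a fair bit $b$, a uniformly random affine map $c:\mathbb F_2^k\to\mathbb F_2^d$, and a uniform $z\in\{\pm1\}^d$, all independent. Its state holds $(b,c)$ classically, together with $|\psi_z\rangle=d^{-1/2}\sum_jz_j|j\rangle$.

With $\alpha=d^{-1/2}$, define

$$g(z)=\sin\Big(\alpha\sum_{j\le d/2}z_j\Big)\,\sin\Big(\alpha\sum_{j>d/2}z_j\Big).$$

Expanding $\sin(\alpha\sum_j z_j)=\mathrm{Im}\prod_j(\cos\alpha+iz_j\sin\alpha)$ shows that $g$ has mean zero and that all its Fourier coefficients have modulus at most $1/d$. The coefficient of $z_jz_l$ is $\gamma=\sin^2\!\alpha\,\cos^{d-2}\!\alpha\ge1/(2d)$ when $j$ and $l$ lie in different halves, and is zero otherwise.

Targets are indexed by $\theta\in\mathbb F_2^k$ and have labels $\pm1$. Put $s=(-1)^{c(\theta)}\in\{\pm1\}^d$. If $b=0$, then $Y=s_1$. If $b=1$, then $\mathbb E[Y|u]=g(sz)$, where the product $sz$ is taken coordinatewise.

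### 2. The quantum learner

Each example is one use of a classical–quantum channel from $s$ to $b$, $Y$ and the phase-state register. For uniform $s$, the average output is maximally mixed.

If $b=0$, the output has relative entropy $\ln2$ with respect to its average. If $b=1$, the label is uniform, and the register conditioned on it is in the state $I/d+Y\sigma_s$, where $\sigma_s=\mathbb E_z[g(sz)|\psi_z\rangle\langle\psi_z|]$. The nonzero eigenvalues of $\sigma_s$ are $\pm\lambda/d$, with $\lambda=d\gamma/2\ge1/4$. The relative entropy in this case is

$$\frac{(1+\lambda)\ln(1+\lambda)+(1-\lambda)\ln(1-\lambda)}d\ge\frac{\lambda^2}d\ge\frac1{16d}.$$

The Holevo information of the channel is thus at least $\frac12\ln2+4\eta$.

The learner sees the maps $c_1,\dots,c_N$, and the codewords $(c_i(\theta))_{i\le N}$ are uniform and pairwise independent. For such random codes, at any rate below the Holevo information, the decoding error averaged over the code tends to zero uniformly in the message [21]. Our rate is at most $\frac12\ln2+2\eta$.

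The learner decodes $\theta$, predicts $s_1$ if $b=0$, and guesses if $b=1$. Its error is at most $1/4+o(1)$.

### 3. An arbitrary reservoir

We may add $(b,c)$ to the record $V$. Given $(b,c)$, each outcome probability $x_v(z)$ is a sum of squares of real polynomials of degree at most $S$. Bonami's inequality [22] states that $\|P\|_4^2\le3^S\|P\|_2^2$ for such a polynomial $P$. With the triangle inequality, it gives $\mathbb Ex_v^2\le9^S(\mathbb Ex_v)^2$.

For uniform $s$, Parseval's identity then yields

$$\sum_v\frac{\mathbb E_s\big(\mathbb E_z[g(sz)x_v(z)]\big)^2}{\mathbb Ex_v}\le\sum_v\frac{\mathbb Ex_v^2}{d^2\,\mathbb Ex_v}\le\frac{9^S}{d^2}.$$

Let $\mu_\theta(V)=\mathbb E[Y|V]$ under target $\theta$, and let $\nu_\theta=\mathbb E[\mu_\theta^2\,|\,b=1]$. Draw $\theta$ uniformly. Then $s$ is uniform whenever $c$ is onto, which fails with probability at most $2^{d-k}$. For large $N$ we obtain

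$$\mathbb E_\theta\nu_\theta\le\frac{2\cdot9^S}{d^2}=\frac1{6400d}.$$

It follows that the average error on test inputs with $b=1$ is at least $0.49$. By Markov's inequality, it also follows that $\nu_\theta\le2\eta$ for at least $99\%$ of the targets.

Compare the training data with reference data in which the labels are replaced by independent fair signs. The likelihood ratio is $\prod_i(1+Y_i\mu_\theta(V_i))$. When $\nu_\theta\le2\eta$, the logarithm of each factor has mean at most $\frac12\ln2+\eta$ and bounded variance. Moreover,

$$(1+\eta)(\tfrac12\ln2+\eta)\le\tfrac12\ln2+1.4\eta.$$

By Chebyshev's inequality, the likelihood ratio is therefore at most $2^{k+1}e^{-\eta N/2}$, except with probability $0.01+o(1)$.

Let $h(V)\in[-1,1]$ be the mean prediction of the trained rule. Put $\hat h(\theta)=\mathbb E[h(V)s_1\,|\,b=0]$, with the average taken over the test input and its record. The functions $c\mapsto(-1)^{c(\theta)_1}$ are orthonormal, so $\sum_\theta\hat h(\theta)^2\le1$.

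The reference data are independent of $\theta$, so under the reference law $\mathbb E\hat h(\theta)^2\le2^{-k}$. Under the true law, it follows that

$$\mathbb E\hat h(\theta)^2\le0.01+o(1)+2e^{-\eta N/2}.$$

The average error for $b=0$ is $\frac12(1-\mathbb E\hat h(\theta))$, which is at least $0.44$ for large $N$. The total error, averaged over $\theta$, therefore exceeds $0.45$. ∎

## Appendix E: Linear Readout in the Eigentask Basis

We prove Theorem 3. Norms and inner products of functions refer to $L^2(p)$.

### 1. Spectral estimates

For a function $g$, put $\sigma_g=\mathbb E_u[g(u)\rho(u)]$. Equation (3) gives

$$\langle h,Ag\rangle=\mathrm{Tr}[\sigma_h\bar\rho^{-1/2}\sigma_g\bar\rho^{-1/2}].$$

Thus $A$ is self-adjoint and positive semidefinite. It is a Markov operator, so $A\le1$. As in the standard analysis of the pretty good measurement [9], Hölder's inequality for Schatten norms gives

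$$\|\sigma_g\|_1\le\|\bar\rho^{-1/4}\sigma_g\bar\rho^{-1/4}\|_2=\|A^{1/2}g\|. \tag{E1}$$

Define

$$C=A^2+(1-A^2)/S,\qquad B=AC^{-1/2},$$

and let $\Pi$ project onto the eigentasks with $\beta_j^2\le S$. Then $\mathbb E[w\cdot X|u]=(Aw)(u)$ and $\mathbb E(w\cdot X)^2=\langle w,Cw\rangle$.

If $A$ has eigenvalue $a$, the corresponding eigenvalue $b\in[0,1]$ of $B$ satisfies

$$a(1-b)^2\le a(1-b^2)=\frac{a(1-a^2)}{Sa^2+1-a^2}\le\frac1{2\sqrt S}.$$

Eigenvalues outside the range of $\Pi$ satisfy $a\le S^{-1/2}$. Therefore

$$\|A(1-B^2)\|\le S^{-1/2},\qquad\|A^{1/2}(1-B\Pi)\|\le S^{-1/4}. \tag{E2}$$

### 2. Reduction to estimating one vector

For a target $f$, put $f^\star(u)=\mathbb E[Y|u]$ and $\phi=B\Pi f^\star$, so that $\|\phi\|\le1$. Given an estimate $\hat\phi$ in the range of $\Pi$, use the weights $w=C^{-1/2}\hat\phi$. Expanding the square gives

$$E_g^{\rm res}(f)=\mathbb EY^2-\|\phi\|^2+\mathbb E\|\hat\phi-\phi\|^2. \tag{E3}$$

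Let $\hat Y_u$ be the quantum learner's prediction when its test state is $\rho(u)$, and put

$$e_{\rm Q}=\sum_up(u)\,\mathbb E\big(\hat Y_u-\phi(u)\big)^2.$$

For a fixed target, $\mathbb E\hat Y_u=\mathrm{Tr}[O\rho(u)]$ for some observable with $\|O\|\le1$. By Eqs. (E1) and (E2),

$$
\begin{aligned}
E_g^{\rm Q}(f)&=\mathbb EY^2-\|\phi\|^2+e_{\rm Q}-2\,\mathrm{Tr}[O\sigma_{f^\star-\phi}]\\
&\ge\mathbb EY^2-\|\phi\|^2+e_{\rm Q}-2S^{-1/4}.
\end{aligned}\tag{E4}
$$

The maps from training sets to the unit ball of the range of $\Pi$ form a compact convex set, on which Eq. (E3) is convex. By the minimax fact, we may average over a random target $F$ with a finitely supported prior. From now on $e_{\rm Q}$ includes this average. It remains to find an estimate with

$$\mathbb E\|\hat\phi-\phi\|^2\le e_{\rm Q}+4\sqrt{\Delta(\tau)/\eta}. \tag{E5}$$

### 3. Information in the histograms

Define the self-adjoint operator $P$ by $(Pg)(u)=\mathbb E\big[\mathbb E[g|X]\,\big|\,u\big]$. Conditional expectation is at least as accurate as any linear estimate, so

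$$\langle g,Pg\rangle\ge\max_w\big(2\langle g,Aw\rangle-\langle w,Cw\rangle\big)=\|Bg\|^2.$$

Hence $B^2\le P\le1$ and $(1-P)^2\le1-P\le1-B^2$. Equation (E2) now gives $\|A^{1/2}(1-P)\|\le S^{-1/4}$.

From a histogram $X$, prepare a system $Q'$ in the state $\mathbb E[\rho(u)|X]$. With $f_y=f(y|\cdot)$, the blocks of $\omega_{YQ}$ and $\omega_{YQ'}$ are $\sigma_{f_y}$ and $\sigma_{Pf_y}$. Since $\sum_y\|f_y\|^2\le1$, Eq. (E1) gives, for every target,

$$\mathsf T(\omega_{YQ},\omega_{YQ'})\le\tfrac12S^{-1/4}\sum_y\|f_y\|\le\tau.$$

We claim that, for every prior on targets,

$$\big|H(Y^N|Q^N)-H(Y^N|Q'^N)\big|\le N\Delta(\tau). \tag{E6}$$

To see this, replace the systems one at a time. At step $i$, let $Z$ denote the other systems and $Y_{-i}$ the other labels. Each of $Q_i$ and $Q_i'$ is independent of $(Y_{-i},Z)$. Therefore

$$H(Y^N|Q_i,Z)=H(Y_{-i}|Z)+H(Y_i|Q_i,Z,Y_{-i}),$$

and the same holds with $Q_i'$. The two joint states are within trace distance $\tau$ for each target, and hence also on average. By Eq. (A2), the last term changes by at most $\Delta(\tau)$. This proves Eq. (E6).

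Write $D_{\rm Q}=(Y^N,Q^N)$ and $D_i=(Y^i,X^i)$, where $X^i$ lists the first $i$ histograms. Let $W$ be any classical variable that is independent of the examples given $F$. Since $Q^N$ is independent of $W$,

$$I(W;D_{\rm Q})=H(Y^N|Q^N)-H(Y^N|Q^N,W),$$

and the same holds with $Q'^N$. Apply Eq. (E6) to the prior and to each posterior given $W$. Then use data processing from $X^N$ to $Q'^N$. The result is

$$I(W;D_{\rm Q})\le I(W;D_N)+2N\Delta(\tau).$$

For any system $Z$ that is independent of $W$ given $F$, we have

$$I(F;W|Z)=I(F;W)-I(W;Z). \tag{E7}$$

Consequently,

$$I(F;W|D_N)\le I(F;W|D_{\rm Q})+2N\Delta(\tau). \tag{E8}$$

### 4. Adding a Gaussian observation

For $t>0$, choose $W=(W_u)_{u\in\mathcal U}$ with $W_u=\sqrt{t\,p(u)}\,\phi(u)+\xi_u$, where the $\xi_u$ are independent standard Gaussians. Order $\mathcal U$ arbitrarily. Then

$$I(F;W|D_{\rm Q})=\sum_uI(F;W_u|D_{\rm Q},W_{<u})\le\sum_uI(F;W_u|\hat Y_u)\le\frac t2\,e_{\rm Q}.$$

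The first inequality follows from Eq. (E7) and data processing, because $\hat Y_u$ can be produced from $D_{\rm Q}$. Each term is bounded separately, so the predictions for different $u$ need not be jointly measurable. The second inequality is the upper bound in Eq. (A3), conditioned on $\hat Y_u$.

Combining this with Eq. (E8) and the lower bound in Eq. (A3) gives

$$\mathbb E\big\|\phi-\mathbb E[\phi|D_N,W]\big\|^2\le e_{\rm Q}+\frac{4N\Delta(\tau)}t. \tag{E9}$$

### 5. Removing the Gaussian observation

Put $n=\lfloor\eta N\rfloor+1$. The chain rule and Eq. (A3) give

$$\sum_{i=N+1}^{N+n}I(W;Y_i|X_i,D_{i-1})\le I(W;F)\le\frac t2,$$

where $X_i$ now denotes the $i$th histogram. Choose an index $i$ whose term is at most $t/(2n)$, and put

$$g=\mathbb E[f^\star|D_{i-1},W]-\mathbb E[f^\star|D_{i-1}].$$

The pair $(u_i,X_i)$ is independent of $(F,D_{i-1},W)$. Revealing $W$ therefore changes the conditional mean of $Y_i$ by $\sum_ug(u)\Pr[u|X_i]$. The mean square of this change is $\mathbb E\langle g,Pg\rangle$. Since $|Y_i|\le1$, Pinsker's inequality bounds it by $t/n$. Using $B^2\le P$, we obtain $\mathbb E\|B\Pi g\|^2\le t/n$.

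Take $\hat\phi=\mathbb E[\phi|D_{i-1}]$, which uses at most $\lfloor(1+\eta)N\rfloor$ examples. By orthogonality of conditional expectations and Eq. (E9),

$$
\begin{aligned}
\mathbb E\|\phi-\hat\phi\|^2&=\mathbb E\big\|\phi-\mathbb E[\phi|D_{i-1},W]\big\|^2+\mathbb E\|B\Pi g\|^2\\
&\le e_{\rm Q}+\frac{4N\Delta(\tau)}t+\frac tn.
\end{aligned}
$$

Choosing $t=2\sqrt{Nn\Delta(\tau)}$ and using $n>\eta N$ proves Eq. (E5). With Eqs. (E3) and (E4), this gives Eq. (5). ∎

## Appendix F: Measuring the Dataset Jointly

We prove Theorem 4. Put $m=N+1$, and let example $m$ be the test example.

Any protocol of the stated form is a POVM whose outcome is a function from training label strings to predictions. These POVMs form a compact convex set, and the error is affine on it. By the minimax fact, we may assume that the problem $\theta$, meaning the ensemble together with the target, is drawn from a known finitely supported prior.

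Let $h_\theta$ be a best model for $\theta$, and put $W=(h_\theta,Y^m)$. Then

$$H(W)\le\ln|\mathcal H|+m\ln q.$$

**The measurement.** Let $K=\lceil Sm/2\rceil$, and draw indices $i_1,\dots,i_K$ independently and uniformly from $\{1,\dots,m\}$. Let $Z_0$ be empty. Obtain $Z_{j+1}$ from $Z_j$ by adding a copy of example $i_{j+1}$, unless $Z_j$ already contains $S$ copies of it. In that case we call the example *exhausted* and add nothing.

Choose $j$ uniformly from $\{0,\dots,K-1\}$. Apply the measurement of Lemma 1 to $Z_j$, with $(\theta,u_1,\dots,u_m)$ in the role of the input. No labels are used. The outcome specifies a problem and $m$ inputs, and hence classical descriptions of states $\rho'_1,\dots,\rho'_m$.

**Its accuracy.** For a fixed composition of $Z_j$, let $\mathsf T_i$ be the trace distance between two states: the joint state of $W$ and a further copy $Q_i$ of example $i$, and the joint state of $W$ and a system prepared in $\rho_i'$. Lemma 1 gives $\mathsf T_i\le\sqrt{I(W;Q_i|Z_j)/2}$.

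The index $i=i_{j+1}$ is uniform and independent of the composition of $Z_j$. The chain rule gives

$$\mathbb E\big[\mathbf 1\{i\text{ not exhausted}\}\,I(W;Q_i|Z_j)\big]\le H(W)/K.$$

Given $j$, the number of earlier occurrences of $i$ is binomial, with mean and variance at most $S/2$. By Chebyshev's inequality, $i$ is exhausted with probability at most $2/S$. Therefore

$$\mathbb E\,\frac1m\sum_{i=1}^m\mathsf T_i\le\frac2S+\sqrt{\frac{H(W)}{Sm}}\le\frac2S+\sqrt{\frac{\ln q}S}+\sqrt{\frac{\ln|\mathcal H|}m}. \tag{F1}$$

Define the classical losses

$$L_i(h)=\sum_{\hat y}\ell(\hat y,Y_i)\,\mathrm{Tr}[h_{\hat y}\rho_i']\in[0,1].$$

Both $h_\theta$ and $Y_i$ are part of $W$. Hence $\mathbb E\frac1m\sum_iL_i(h_\theta)$ exceeds the prior average of $\min_hE_g^h$ by at most the right side of Eq. (F1).

**The classical rule.** On any sequence of $m$ loss vectors in $[0,1]^{\mathcal H}$, the exponential-weights algorithm has total loss at most $\sqrt{(m/2)\ln|\mathcal H|}$ above that of every fixed model [23, Theorem 2.2].

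Choose $i$ uniformly from $\{1,\dots,m\}$ and run this algorithm on $L_1,\dots,L_{i-1}$, which involve only training labels. Draw a model from its weights, and predict by simulating that model on $\rho_m'$.

The construction is symmetric in the examples, so the pairs $(\rho_i',Y_i)$ are exchangeable. The expected test loss therefore equals the expected average loss of the algorithm on $L_1,\dots,L_m$. This is at most

$$\mathbb E\,\frac1m\sum_{i=1}^mL_i(h_\theta)+\sqrt{\frac{\ln|\mathcal H|}{2m}}.$$

Together with Eq. (F1), this proves Eq. (6). ∎
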